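# On the distance between the spectrum of the α-ensembles and an independent sample, with an application to the Toda lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of the Gaussian, Laguerre and Jacobi α-ensembles obey a law of large numbers and a central limit theorem, as an independent sample does. We determine how far this resemblance goes. Fix $\alpha>0$, with $\gamma\in(0,1)$ in the Laguerre case and $\mathsf a,\mathsf b>-1$ in the Jacobi case. We prove that $k$ eigenvalues, chosen at random among $N$, are asymptotically i.i.d. in total variation if and only if $k=o(N)$. If $k/N\to\theta$, their asymptotic distance from every i.i.d. sample is at least an explicit multiple of $\theta$. The whole spectrum is nevertheless mutually contiguous with an i.i.d. sample from the mean density of states, and we identify the limiting distance. For the Laguerre ensembles with $\gamma\ge1$ contiguity fails. As an application, the spectrum of the periodic Toda chain in the Gibbs ensemble is shown to be mutually contiguous with a centred i.i.d. sample, at every fixed temperature.

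## 1. Introduction

We study the joint law of the eigenvalues of the three α-ensembles of Mazzuca [16]. Each is a symmetric tridiagonal matrix $T_N$ with diagonal $a_1,\dots,a_N$ and positive off-diagonal $b_1,\dots,b_{N-1}$, built from independent variables as in Table 1. The law $\mathrm{Gamma}(s)$ has density $x^{s-1}e^{-x}/\Gamma(s)$.

| Ensemble | Entries | Independent variables |
|---|---|---|
| Gaussian | $a_n,\ b_n$ | $a_n\sim\mathcal N(0,1)$, $b_n^2\sim\mathrm{Gamma}(\alpha)$ |
| Laguerre | $a_n=x_n^2+y_{n-1}^2$, $b_n=x_ny_n$ | $x_n^2\sim\mathrm{Gamma}(\alpha/\gamma)$, $y_n^2\sim\mathrm{Gamma}(\alpha)$, $y_0=0$ |
| Jacobi | $a_n=p_n(1-q_{n-1})+q_{n-1}(1-p_{n-1})$, $b_n^2=p_n(1-p_n)q_n(1-q_{n-1})$ | $p_n\sim\mathrm{Beta}(\alpha+\mathsf a+1,\alpha+\mathsf b+1)$, $q_n\sim\mathrm{Beta}(\alpha,\alpha+\mathsf a+\mathsf b+2)$, $q_0=0$ |

*Table 1. The α-ensembles.*

Some notation is needed for the statement. Write $\pi(f)=\int f\,d\pi$. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues **in uniformly random order**. Let $P_{N,k}$ be the law of the first $k$ of them, and $P_N=P_{N,N}$. The *mean density of states* $\nu$ is the weak limit of $P_{N,1}$. By [16], the empirical spectral distribution converges almost surely to $\nu$, and for every polynomial $f$
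$$\xi_N(f):=N^{-1/2}\sum_{i=1}^N\big(f(\lambda_i)-\nu(f)\big)$$
is asymptotically Gaussian, with some nonnegative variance. An i.i.d. sample from $\nu$ has both properties, and we ask how much more the two have in common.

We write $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and $\mathrm{Ent}$ for relative entropy. Two sequences of laws are *mutually contiguous* if $P_N(A_N)\to0$ is equivalent to $Q_N(A_N)\to0$ for all events $A_N$.

| Ensemble | $I$ | $w(x)$ | $\tau(x)$ | $z_0$ | $z_1$ |
|---|---|---|---|---|---|
| Gaussian | $\mathbb R$ | $e^{-x^2/2}$ | $1$ | $\sqrt{2\pi}$ | $\Gamma(\alpha)$ |
| Laguerre | $(0,\infty)$ | $x^{\mathsf a}e^{-x}$ | $x$ | $\Gamma(\alpha+\mathsf a+1)$ | $\Gamma(\alpha)$ |
| Jacobi | $(0,1)$ | $x^{\mathsf a}(1-x)^{\mathsf b}$ | $x(1-x)$ | $\mathrm B(\alpha+\mathsf a+1,\alpha+\mathsf b+1)$ | $\mathrm B(\alpha,\alpha+\mathsf a+\mathsf b+2)$ |

*Table 2. We set $z=z(\alpha)=z_0z_1$, and $\mathsf a:=\alpha/\gamma-\alpha-1$ in the Laguerre case.*

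Let $\mu_\alpha$ be the limiting density of the β-ensemble with weight $w$ as $\beta N\to2\alpha$, and put $\rho=\alpha\mu_\alpha$. Then $\nu=\partial_\alpha\rho$. Whenever $\alpha$ varies, $\mathsf a$ and $\mathsf b$ are held fixed; in the Laguerre case this differs from the formula printed in [16]. Set
$$K(x,y)=2\log|x-y|,\qquad K\pi(x)=\int K(x,y)\,\pi(dy).$$
We will see that for each $f\in L^2(\nu)$ there is exactly one $v_f\in L^2(\nu)$ such that
$$\rho(v_f)=0,\qquad v_f-K(v_f\rho)-f\ \text{ is constant.}\tag{1.1}$$
Put $\sigma_f^2=\nu(v_f^2)$. For $\theta\in[0,1]$, let $\mathcal G_\theta$ be the law of the centred Gaussian process, linear in $f\in L^2(\nu)$, with variance $(1-\theta)\mathrm{Var}_\nu f+\theta\sigma_f^2$.

**Theorem 1.1.** *Consider one of the ensembles of Table 1, with fixed $\alpha>0$, $\gamma\in(0,1)$ and $\mathsf a,\mathsf b>-1$. Let $1\le k\le N$ and $k/N\to\theta\in[0,1]$.*

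*(i) For every sequence $\pi_N$ of probability measures on $\mathbb R$,*
$$\liminf_{N\to\infty}d_{TV}\big(P_{N,k},\pi_N^{\otimes k}\big)\ge c_*\theta,\qquad c_*=\frac{\mathbb E\,b_2^2}{4\,\mathrm{Var}_\nu(x)}>0 .$$
*In the Gaussian case $c_*=\alpha/(4+8\alpha)$.*

*(ii) $d_{TV}(P_{N,k},\nu^{\otimes k})\to d_{TV}(\mathcal G_\theta,\mathcal G_0)$. This limit is smaller than $1$, and it vanishes exactly when $\theta=0$.*

*(iii) $\limsup_N\mathrm{Ent}(P_N\,|\,\nu^{\otimes N})<\infty$, and $P_N$ and $\nu^{\otimes N}$ are mutually contiguous.*

*(iv) For a real Borel function $f$, the sequence $N^{-1/2}\sum_if(\lambda_i)$ is tight after some deterministic centring if and only if $f\in L^2(\nu)$. In that case $\xi_N(f)\xrightarrow{d}\mathcal N(0,\sigma_f^2)$, and*
$$C^{-1}\mathrm{Var}_\nu f\le\sigma_f^2\le C\,\mathrm{Var}_\nu f$$
*with $C$ independent of $f$.*

*By contrast, for the Laguerre ensemble with $\alpha>0$ and $\gamma\ge1$ one has $d_{TV}(P_N,\nu^{\otimes N})\to1$.*

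Thus the convergence in [16] can be strengthened to independence of $o(N)$ eigenvalues, and of no more. Its central limit theorem extends to $L^2(\nu)$, and no further. By (iii), every property that holds with high probability for an i.i.d. sample from $\nu$ also holds with high probability for the spectrum, on whatever scale it is formulated.

Earlier results concern linear statistics, large deviations or shrinking windows. The central limit theorem of [16] rests on the work of Nakano and Trinh [19], who also treat $C^1$ functions. Mazzuca and Memin [17] allow polynomial potentials, and Aggarwal and Nicoletti [1] obtain space-time fluctuations of the Toda lattice for small $\alpha$. The formula for $\sigma_f^2$ is the one known from generalized hydrodynamics [24]. Large deviation principles are due to Guionnet and Memin [12] and to Grava, Guionnet, Kozlowski and Little [11]. The latter start from the joint eigenvalue density of the periodic matrix and work up to factors $e^{o(N)}$, whereas we need a factor $1+o(1)$. Poisson statistics for localized operators [18, 10] describe the spectrum in small windows. We know of no earlier comparison in total variation between the whole spectrum of such a matrix and an i.i.d. sample.

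The threshold $k=o(N)$ is familiar from Diaconis and Freedman [5], and from Ben Arous and Zeitouni [2] for mean-field Gibbs measures. For logarithmic pair interactions, sharp estimates with a determinant limit were proved by Delgadino, Gvalani and Rosenzweig [4]. These results do not apply here, because $P_N$ is not given by a pair interaction.

Our strategy starts from a formula for the joint density as a product of Bessel functions. In the Gaussian case it is due to Spohn [24], and we extend it to the other two ensembles. We then bound the entropy in terms of itself and expand the likelihood ratio to second order. The expansion follows Sznitman's approach to mean-field fluctuations [25].

Finally, in Section 4 we turn to the periodic Toda chain. For every fixed $\alpha>0$, the spectra of the Gaussian α-ensemble and of its periodic version merge in total variation. We also prove contiguity for the constrained Gibbs ensemble of [16], at every fixed temperature.

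## 2. Preliminary results

Outside Section 3.1 the parameters are as in the first sentence of Theorem 1.1. The letters $c,C$ denote positive constants independent of $N$. We write $Q_N=\nu^{\otimes N}$, and $\Delta$ for the absolute value of the Vandermonde determinant.

**Theorem 2.1** (cf. [7, 26], [16, Corollary 3.2]). *Consider $n$ points with density $Z_n^{-1}\Delta(\lambda)^\beta\prod_i w(\lambda_i)$, where $n\to\infty$ and $\beta n\to2\alpha$. Their empirical measure converges weakly in probability to $\mu_\alpha$, and its expected moments converge. Moreover $\alpha\mu_\alpha=\int_0^\alpha\nu_s\,ds$, where $\nu_s$ is the mean density of states with parameter $s$.*

The last identity holds at fixed $\mathsf a,\mathsf b$ because the tridiagonal models of [6, 14] are those of Table 1, with $\alpha$ replaced by $\beta(n-j)/2$ in the $j$-th variables.

The next lemma is proved in Appendix A. In the Gaussian case its two identities are the thermodynamic Bethe ansatz equations [23].

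**Lemma 2.2.** *The measures $\rho,\nu$ have densities on $I$, denoted by the same letters. With $\ell_0=-z'(\alpha)/z(\alpha)$ and $g=\ell_0+K\nu$,*
$$\rho=z^{-1}we^{K\rho},\qquad \nu=g\rho\le Cw(x)(1+|x|)^{2\alpha+1},\qquad g(x)\ge c\log(2+x^2).\tag{2.1}$$
*The functions $K\nu-\log(1+x^2)$ and $K\rho-\alpha\log(1+x^2)$ are bounded, and*
$$\sup_x\int|K(x,y)-K\nu(x)|^4\,\nu(dy)<\infty.\tag{2.2}$$

**Lemma 2.3** (cf. [6, 9]). *A Jacobi matrix corresponds bijectively to its ordered eigenvalues and the point $\omega_i=v_i(1)^2$ of the open simplex, where the $v_i$ are unit eigenvectors. With $F(x)=\prod_i(x-\lambda_i)$,*
$$\prod_n da_n\prod_n\frac{db_n^2}{b_n^2}=d\lambda\,\frac{d\omega_1\cdots d\omega_{N-1}}{\omega_1\cdots\omega_N},\qquad v_i(1)v_i(N)=\frac{b_1\cdots b_{N-1}}{F'(\lambda_i)}.$$

Let $W$ be the isonormal Gaussian process on $L^2(\nu)$. The double Wiener integral $I_2$ is the continuous linear extension of $I_2(\varphi\otimes\psi)=W(\varphi)W(\psi)-\nu(\varphi\psi)$. The determinant $\det_2(1-\mathcal B)$ equals $\det(1-\mathcal B)e^{\mathrm{Tr}\,\mathcal B}$ for operators of finite rank. It is Lipschitz on bounded sets of Hilbert–Schmidt operators, uniformly in the dimension [22, Chapter 9].

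**Theorem 2.4** (cf. [21], [3, §6.4]). *Let $\mathcal B$ be a Hilbert–Schmidt kernel on $L^2(\nu)$ such that $\mathcal A=1-\mathcal B$ is invertible. Then*
$$\Lambda=|\det\nolimits_2\mathcal A|\,\exp\Big(I_2(\mathcal B)-\tfrac12\int W(\mathcal B(x,\cdot))^2\,\nu(dx)\Big)$$
*has mean one. Under the law tilted by $\Lambda$, the process $v\mapsto W(\mathcal A^*v)$ is isonormal.*

**Lemma 2.5** (cf. [27, Chapter 6], [8]).

*(a) Suppose that a sequence of probability densities converges in law, under the reference measures, to a positive variable of mean one. Then it is uniformly integrable, and the two sequences of measures are mutually contiguous. Statistics converging jointly with the densities have the correspondingly tilted limit law.*

*(b) If $S_N$ is a sum of $N$ i.i.d. variables with infinite second moment, then $\sup_x\mathbb P(|S_N-x|\le M\sqrt N)\to0$ for every $M$.*

We also need two estimates, which we prove.

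**Lemma 2.6.** *If $f$ is Lipschitz, then $\sup_N\mathbb E_{P_N}\xi_N(f)^2<\infty$.*

*Proof.* By Lidskii's inequality, $\mathrm{Tr}f(T)$ is Lipschitz in $T$ for the trace norm. Each independent variable enters a bounded number of entries, and the entries are bounded in $L^2$. The Efron–Stein inequality therefore gives $\mathrm{Var}\,\mathrm{Tr}f(T_N)\le CN$.

Setting $b_N$, $y_N$ or $q_N$ to zero splits $T_{N+M}$ into copies of $T_N$ and $T_M$. So $e_N=\mathbb E\,\mathrm{Tr}f(T_N)$ satisfies $|e_{N+M}-e_N-e_M|\le C$, which gives $|e_N-N\nu(f)|\le C$. ∎

Call a kernel *degenerate* if its $\nu$-integral in each variable vanishes, and write $U_N(h)=N^{-1}\sum_{i\ne j}h(\lambda_i,\lambda_j)$. The following is a one-sided version of estimates in [13, 4].

**Lemma 2.7.** *If $h$ is degenerate, $h\le\frac1{16}$ and $\sup_y\|h(\cdot,y)\|_{L^2(\nu)}\le\frac1{16}$, then $\mathbb E_{Q_N}e^{2U_N(h)}\le C$.*

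*Proof.* For $S\subset\{1,\dots,N\}$ put $Z(x)=\frac8N\sum_{j\notin S}h(x,\lambda_j)$. The average of $\sum_{i\in S}Z(\lambda_i)$ over all $S$ is $2U_N(h)$. By Jensen's inequality it suffices to treat a fixed $S$.

Since $Z\le1$ and $\nu(Z)=0$, we have $\nu(e^Z)\le1+\nu(Z^2)$. Integrating out the $\lambda_i$ with $i\in S$ thus leaves at most $\mathbb Ee^{V^2}$, where $V^2=N\nu(Z^2)$. By orthogonality $\mathbb EV^2\le1/4$. Changing one $\lambda_j$ changes $V$ by at most $N^{-1/2}$. McDiarmid's inequality gives $\mathbb P(V>\frac12+u)\le e^{-2u^2}$, and the claim follows. ∎

## 3. Proof of the main result

We first compute the joint density. In the three cases respectively, let
$$D=\prod_{n<N}b_n^2,\qquad D=\prod_{n\le N}x_n^2\prod_{n<N}y_n^2,\qquad D=\prod_{n\le N}p_n(1-p_n)\prod_{n<N}q_n(1-q_n).$$
Take two further independent variables $G_0,G_1\sim\mathrm{Gamma}(\alpha)$ and put $\ell=-\log(G_0G_1D)$. Define
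$$\Phi(y)=\int_0^\infty e^{-u-e^{-y}/u}\,\frac{du}u,\qquad Y_i=\ell+\log\tau(\lambda_i)+\sum_{j\ne i}K(\lambda_i,\lambda_j).$$

**Lemma 3.1.** *On $I^N\times\mathbb R$, the density of $(\lambda,\ell)$ is*
$$\frac{z_1}{\Gamma(\alpha)^2}\,\frac{e^{-\alpha\ell}}{N!\,z^N}\prod_{i=1}^Nw(\lambda_i)\Phi(Y_i).$$

*Proof.* The ratio $\det T_n/\det T_{n-1}$ equals $x_n^2$ in the Laguerre case and $p_n(1-q_{n-1})$ in the Jacobi case. In the latter case, the same ratio for $1-T_n$ is $(1-p_n)(1-q_{n-1})$. Cramer's rule and $\frac1{x(1-x)}=\frac1x+\frac1{1-x}$ give the first equality below, and Lemma 2.3 gives the second:
$$\frac1D=\frac{(\tau(T_N)^{-1})_{NN}}{\prod_n b_n^2}=\sum_i\frac1{\omega_i\,\tau(\lambda_i)F'(\lambda_i)^2}.$$

The variables of Table 1 parametrize all Jacobi matrices with spectrum in $I$, and the change of variables is triangular. In the Laguerre case its diagonal terms are $da_n=dx_n^2$ and $db_n^2/b_n^2=dy_n^2/y_n^2$. In the Jacobi case they are $da_n=(1-q_{n-1})dp_n$ and $db_n^2/b_n^2=dq_n/q_n$. Hence in all three cases the law of $T_N$ is
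$$z_1z^{-N}D^\alpha\prod_iw(\lambda_i)\prod_nda_n\prod_n\frac{db_n^2}{b_n^2}.\tag{3.1}$$

Put $u_i=G_0\omega_i$. Then $G_0=\sum_i u_i$ and $G_1=\sum_i e^{-Y_i}/u_i$, while
$$\frac{d\omega}{\prod_i\omega_i}\frac{dG_0}{G_0}\frac{dG_1}{G_1}=d\ell\prod_i\frac{du_i}{u_i}.$$
Multiply (3.1) by the laws of $G_0,G_1$, apply Lemma 2.3 and integrate over $u$. The random ordering contributes $1/N!$. ∎

If $E_1,E_2$ are independent standard exponential variables, Fubini's theorem gives $\Phi(y)=\mathbb E(y+\log E_1E_2)_+$. Since $x_+\le Me^{x/M-1}$, and $\Gamma(1+1/M)\le1$ for $M\ge1$, we obtain
$$\lim_{y\to\infty}(\Phi(y)-y)=-2\gamma_E,\qquad\Phi(y)\le Me^{y/M-1}\quad(y\in\mathbb R,\ M\ge1),\tag{3.2}$$
where $\gamma_E$ is Euler's constant.

Put $t=(\ell-N\ell_0)/\sqrt N$. Differentiating the total mass of (3.1) in $\alpha$ gives $\mathbb E\ell=N\ell_0+O(1)$. As $\ell$ is a sum of $O(N)$ independent terms with bounded variances, $\mathbb Et^2\le C$.

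Next define
$$\kappa(x,y)=\frac{K(x,y)-K\nu(x)}{g(x)},\qquad m(y)=\int\kappa(x,y)\,\nu(dx),\qquad h(x,y)=\kappa(x,y)-m(y).$$
The kernel $h$ is degenerate. From $\nu=g\rho$ we get $\nu(1/g)=\alpha$ and $m=K\rho-1+\alpha\ell_0$. Finally,
$$Y_i=Ng(\lambda_i)(1+\varepsilon_i)+\log\tau(\lambda_i)-K\nu(\lambda_i),\qquad\varepsilon_i:=\frac t{\sqrt N\,g(\lambda_i)}+\frac1N\sum_{j\ne i}\kappa(\lambda_i,\lambda_j).\tag{3.3}$$

**Corollary 3.2.** *The law of $(\lambda,t)$ has the following density with respect to $\widehat Q_N=Q_N\otimes\mathcal N(0,1)$:*
$$\Lambda_N=\frac{z_1}{\Gamma(\alpha)^2}\,M_N\prod_i\frac{\Phi(Y_i)}{Ng(\lambda_i)}e^{-\varepsilon_i},$$
*where*
$$M_N=\frac{\sqrt{2\pi N}\,N^N}{e^NN!}\exp\Big(\frac{t^2}2+t\,\xi_N(1/g)+U_N(h)-\frac1N\sum_im(\lambda_i)\Big).$$

*Proof.* Insert $w/(z\nu)=e^{-K\rho}/g$ in Lemma 3.1, and use
$$\sum_i\varepsilon_i=\alpha\sqrt N\,t+t\,\xi_N(1/g)+U_N(h)+\frac{N-1}N\sum_im(\lambda_i),$$
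$$\alpha\ell+\sum_iK\rho(\lambda_i)=N+\alpha\sqrt N\,t+\sum_im(\lambda_i).\qquad∎$$

The terms of order $N$ and $\sqrt N$ have cancelled. We now bound what remains.

**Lemma 3.3.** *The entropy $H_N=\mathbb E_{\widehat Q_N}[\Lambda_N\log\Lambda_N]$ is bounded for large $N$. In particular, $\Lambda_N$ is uniformly integrable.*

*Proof.* Apply (3.2) with $M=Ng(\lambda_i)$, which exceeds $1$ for large $N$. By Lemma 2.2, both $(\log\tau-K\nu)/g$ and $-m$ are bounded above. Therefore
$$\log\Lambda_N\le C+t^2/2+t\,\xi_N(1/g)+U_N(h).\tag{3.4}$$
Since $h(x,y)\le C\log(2+y^2)$, each $H_N$ is finite.

Let
$$s(x,y)=\sin^2(\arctan x-\arctan y)=\frac{(x-y)^2}{(1+x^2)(1+y^2)}.$$
Then $h$ is obtained from $[\log s+\log(1+y^2)]/g(x)$ by centring in both variables. Choose a polynomial $R$ with $|R(s)-\log(s+\delta)|\le\delta$ on $[0,1]$, and put $r=(\log s-R(s))/g(x)$. We have
$$r\le C\delta,\qquad|r|\le C\big(\delta+\log(1+\delta/s)\big).$$

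By (2.1), the image of $\nu$ under $\arctan$ has a density in some $L^p$, $p>1$. By Hölder's inequality, the $L^2(\nu)$ norm of $r$ in either variable tends to $0$ with $\delta$, uniformly in the other variable. We can therefore fix $\delta$ so that the doubly centred version $h_1$ of $r$ satisfies Lemma 2.7.

The rest is a finite sum $h-h_1=\sum_j\varphi_j(x)\psi_j(y)$ of products of centred functions, with $\varphi_j$ bounded and $\psi_j$ Lipschitz. Hence
$$U_N(h-h_1)=\sum_j\Big(\xi_N(\varphi_j)\xi_N(\psi_j)-\frac1N\sum_i\varphi_j(\lambda_i)\psi_j(\lambda_i)\Big).$$

Let $\mathbb E$ denote expectation for the matrix model, and use the entropy inequality $\mathbb EX\le H_N+\log\mathbb E_{\widehat Q_N}e^X$. Lemma 2.7 gives $\mathbb EU_N(h_1)\le H_N/2+C$. Hoeffding's inequality gives $\mathbb E\xi_N(\varphi)^2\le C(1+H_N)$ for bounded $\varphi$, including $1/g$. We also know that $\mathbb Et^2\le C$, and $\mathbb E\xi_N(\psi_j)^2\le C$ by Lemma 2.6. The diagonal sums have bounded expectation because $\mathbb E\lambda_1^2\le C$.

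Taking expectations in (3.4) and using the Cauchy–Schwarz inequality, we find
$$H_N\le C+C\sqrt{1+H_N}+H_N/2 ,$$
which bounds $H_N$. ∎

To describe the limit, put $\xi(f)=W(f-\nu(f))$ and $t=W(1)$. These are independent. Define
$$\Theta_N=\frac{t^2}2+t\,\xi_N(1/g)+U_N(h)-\frac12\sum_i\varepsilon_i^2,$$
$$\Theta=\frac{t^2}2+t\,\xi(1/g)+I_2(h)-\frac12\int\Big(\frac t{g(x)}+\xi(\kappa(x,\cdot))\Big)^2\nu(dx).$$

**Lemma 3.4.** *Let $\mathcal B(x,y)=1+1/g(x)+\kappa(x,y)$.*

*(a) The operator $\mathcal A=1-\mathcal B$ is invertible. The density of Theorem 2.4 is $\Lambda(t,\xi)=Je^\Theta$, with $J=e^{-1-\alpha}|\det_2\mathcal A|$. Under the tilted law, $(t,\xi)$ is centred Gaussian and $\xi$ has law $\mathcal G_1$.*

*(b) For each fixed $t$, under $Q_N$, the variable $\Theta_N$ converges in law to $\Theta$, jointly with any finite family of the $\xi_N(f)$, $f\in L^2(\nu)$. Moreover $\max_i|\varepsilon_i|\to0$ in probability, and*
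$$\Lambda_N=Je^{\Theta_N+o_P(1)}.$$

*Proof.* (a) By (2.2), $\mathcal B$ is Hilbert–Schmidt. If $s$ is a constant and $\nu(u)=0$, then
$$\mathcal A(s+u)=u-\frac{s+K(u\nu)}g .$$
Suppose this vanishes. Multiplying by $gu$ and integrating gives
$$\nu(gu^2)=\iint K(x,y)u(x)u(y)\,\nu(dx)\nu(dy)\le0,$$
because a signed measure of mass zero has nonnegative logarithmic energy. So $u=0$, and then $s=0$. By the Fredholm alternative, $\mathcal A$ is invertible.

Writing $\mathcal B=(1+\alpha)+(1/g(x)-\alpha)+m(y)+h$, we get
$$I_2(\mathcal B)=(1+\alpha)(t^2-1)+t\,\xi(1/g)+t\,\xi(m)+I_2(h).$$
Also $W(\mathcal B(x,\cdot))=t+t/g(x)+\xi(\kappa(x,\cdot))$. On expanding the square, the exponent in Theorem 2.4 becomes $\Theta-1-\alpha$.

Finally, (1.1) is exactly the equation $\mathcal A^*v_f=f-\nu(f)$. So $v_f$ exists and is unique, and $\xi(f)=W(\mathcal A^*v_f)$ has variance $\sigma_f^2$ under the tilted law.

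(b) By (2.2), $\mathbb E\varepsilon_i^4\le C/N^2$. Hence $\max|\varepsilon_i|\to0$ in probability, and $\sum\varepsilon_i^2$ is tight.

Suppose first that $\kappa$ is replaced by a finite sum $\kappa'=\sum_j\varphi_j\otimes\psi_j$ of bounded functions with $\nu(\psi_j)=0$, and define $h',\varepsilon_i'$ accordingly. Then
$$U_N(h')=\sum_j\xi_N(\varphi_j)\xi_N(\psi_j)-\frac1N\sum_ih'(\lambda_i,\lambda_i),$$
$$\sqrt N\,\varepsilon_i'=\frac t{g(\lambda_i)}+\sum_j\varphi_j(\lambda_i)\xi_N(\psi_j)+O(N^{-1/2}).$$
In this case the joint convergence follows from the classical central limit theorem and law of large numbers. It extends to $\kappa$ by approximation in $L^2(\nu\otimes\nu)$. Indeed,
$$\mathbb E\,U_N(h-h')^2\le2\|\kappa-\kappa'\|^2,\qquad\mathbb E\sum_i(\varepsilon_i-\varepsilon_i')^2\le\|\kappa-\kappa'\|^2,$$
and the limiting objects satisfy the same bounds.

The function $d=(\log\tau-K\nu-2\gamma_E)/g$ belongs to $L^2(\nu)$. By (3.3), $\min_i Y_i\ge cN$ with probability tending to one. Then (3.2) gives, uniformly in $i$,
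$$\frac{\Phi(Y_i)}{Ng(\lambda_i)}=1+\varepsilon_i+\frac{d(\lambda_i)+o(1)}N.$$
Expand the logarithms in Corollary 3.2, and use Stirling's formula and $\nu(m)=0$. This yields $\Lambda_N=J'e^{\Theta_N+o_P(1)}$ with $J'=z_1e^{\nu(d)}/\Gamma(\alpha)^2$.

Thus, under $\widehat Q_N$, the density $\Lambda_N$ converges in law to $(J'/J)\Lambda$. By Lemma 3.3 this limit has mean one, so $J'=J$. ∎

*Proof of Theorem 1.1, parts (i)–(iv).*

**Part (iii).** On the space of pairs $(\lambda,t)$, both claims follow from Lemmas 3.3, 3.4 and 2.5(a). Both pass to the law of $\lambda$.

**Part (iv).** For $f\in L^2(\nu)$, the limit law follows from Lemmas 3.4 and 2.5(a). The variance bounds hold because $\mathcal A^*$ is bounded and invertible. For $f\notin L^2(\nu)$, Lemma 2.5(b) and contiguity rule out tightness.

**Part (ii).** Given $\eta>0$, choose a bounded Lipschitz function $\Psi$ of $t$ and finitely many $\xi(f)$ with $\mathbb E|\Lambda-\Psi|<\eta$. Joint convergence and uniform integrability give
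$$\limsup_N\mathbb E_{\widehat Q_N}|\Lambda_N-\Psi(t,\xi_N)|<\eta.$$

Write $\xi_N=\sqrt{k/N}\,\xi_N'+\sqrt{1-k/N}\,\xi_N''$, where the two terms come from the first $k$ points and from the others. The density of $P_{N,k}$ with respect to $\nu^{\otimes k}$ is $\mathbb E_{\widehat Q_N}[\Lambda_N\mid\lambda_1,\dots,\lambda_k]$. Conditional expectation contracts $L^1$, so we may replace $\Lambda_N$ by $\Psi$, apply the central limit theorem to the two terms, and let $\eta\to0$. The density then converges in law, jointly with $\sqrt{k/N}\,\xi_N'$ and with uniform integrability, to
$$\Lambda^\theta=\mathbb E\big[\Lambda\big(t,\sqrt\theta\,\xi'+\sqrt{1-\theta}\,\xi''\big)\,\big|\,\xi'\big]>0.$$
Here $\xi',\xi''$ are independent copies of $\xi$.

Under the tilt, $\sqrt\theta\,\xi'+\sqrt{1-\theta}\,\xi''$ has law $\mathcal G_1$. The orthogonal combination remains independent of it, with law $\mathcal G_0$. Hence $\xi'$ has law $\mathcal G_\theta$, that is, $\Lambda^\theta=d\mathcal G_\theta/d\mathcal G_0$.

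The distance therefore tends to $\frac12\mathbb E|\Lambda^\theta-1|=d_{TV}(\mathcal G_\theta,\mathcal G_0)$, which is smaller than $1$ since $\Lambda^\theta>0$. Its positivity for $\theta>0$ follows from (i).

**Part (i).** We may assume $\theta>0$. Distinct diagonal entries are independent, except for neighbours in the Jacobi case. There $a_n$ and $a_{n+1}$ share only $p_n$ and are monotone in it in opposite directions, so their covariance is nonpositive. Since $\sum\lambda_i=\sum a_n$, for the identity function we get
$$\sigma_x^2\le\mathrm{Var}\,a_2=\mathrm{Var}_\nu(x)-2\,\mathbb Eb_2^2=(1-8c_*)\mathrm{Var}_\nu(x).$$

Fix $0<c'<c_*$. By truncation and (iv), there is a bounded $f$ with $\nu(f)=0$, $\nu(f^2)=1$ and $\sigma_f^2\le1-8c'$. Let
$$A_N=\Big\{\Big|\sum_{i\le k}f(\lambda_i)\Big|\le\sqrt k\Big\},$$
and let $Z\sim\mathcal N(0,1)$. By the proof of (ii),
$$\lim_N P_{N,k}(A_N)\ge\mathbb P\big(|Z|\le(1-8c'\theta)^{-1/2}\big)\ge\mathbb P(|Z|\le1)+c'\theta .$$
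The last step uses $(1-x)^{-1/2}\ge1+x/2$ and the fact that the normal density exceeds $1/8$ on $[1,3/2]$.

Pass to any subsequence on which $(\pi_N(f),\pi_N(f^2))$ converges. If the limit is not $(0,1)$, the law of large numbers separates the two measures, and their distance tends to $1$. If it is $(0,1)$, the Berry–Esseen theorem gives $\limsup\pi_N^{\otimes k}(A_N)\le\mathbb P(|Z|\le1)$, because no shift of $Z$ increases that probability. Letting $c'\uparrow c_*$ concludes the proof. ∎

### 3.1 Limits on the parameters

We now prove the last assertion of Theorem 1.1. In the Laguerre case,
$$\sum_i\log\lambda_i=\sum_n\log x_n^2\tag{3.5}$$
is a sum of i.i.d. variables with finite variance. Moreover, the numbers $\pm\sqrt{\lambda_i}$ are the eigenvalues of the $2N\times2N$ Jacobi matrix with zero diagonal and off-diagonal $x_1,y_1,x_2,\dots,x_N$.

**The case $\gamma=1$.** Here these off-diagonal entries are i.i.d. For such matrices, Kotowski and Virág [15, Theorem 1.1] prove that the density of states of $(-\epsilon,\epsilon)$ is asymptotic to $\mathrm{Var}(\log x_1)/\log^2\epsilon$, provided this variance is finite. This is Dyson's singularity. It implies $\log\notin L^2(\nu)$.

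Under $P_N$, the sum (3.5) lies in a deterministic interval of length $M\sqrt N$ with probability at least $1-C/M^2$. Under $Q_N$, the probability of this event tends to $0$ by Lemma 2.5(b). Hence $d_{TV}(P_N,Q_N)\to1$.

**The case $\gamma>1$.** Exchanging the laws of $x_n$ and $y_n$ gives the ensemble with parameters $(\alpha/\gamma,1/\gamma)$. This amounts to shifting the off-diagonal sequence by one place, so by interlacing it does not change $\nu$. Lemma 2.2, part (iv) and (3.5), applied to the new ensemble, give $\log\in L^2(\nu)$ and $\nu(\log)=\psi(\alpha)$, where $\psi=\Gamma'/\Gamma$.

So $N^{-1}\sum\log\lambda_i$ tends to $\psi(\alpha)$ under $Q_N$, and to $\psi(\alpha/\gamma)<\psi(\alpha)$ under $P_N$. Again the distance tends to $1$. This completes the proof of Theorem 1.1. ∎

The limiting distance in (ii) is also not bounded away from $1$ uniformly in $\alpha$. In the Gaussian case, the function $f(x)=x$ gives
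$$d_{TV}(\mathcal G_1,\mathcal G_0)\ge d_{TV}\big(\mathcal N(0,1),\mathcal N(0,1+2\alpha)\big),$$
which tends to $1$ as $\alpha\to\infty$.

## 4. An application to the Toda chain

The periodic Toda chain has momenta $p_n$, stretches $r_n$ and Hamiltonian $\sum_n(p_n^2/2+e^{-r_n}+r_n-1)$. Its Lax matrix $L$ is the periodic Jacobi matrix with diagonal $-p_n$ and off-diagonal $e^{-r_n/2}$. The eigenvalues of $L$ are conserved by the flow. As in [16], the Gibbs ensemble at inverse temperature $\beta$ is restricted to $\sum p_n=\sum r_n=0$.

In this section all notation refers to the Gaussian α-ensemble. Its *periodic version* has one more independent entry $b_N$ in the two corners, with $b_N^2\sim\mathrm{Gamma}(\alpha)$. Let $P_N^{\rm per}$ be the law of its eigenvalues in random order.

**Theorem 4.1.**

*(i) For every fixed $\alpha>0$, $d_{TV}(P_N^{\rm per},P_N)\to0$.*

*(ii) Fix $\beta>0$ and define $\alpha$ by $\psi(\alpha)=\log\beta$. Let $X_1,\dots,X_N$ be i.i.d. with law $\nu$, and let $\bar X$ be their average. Under the Gibbs ensemble, the law of the randomly ordered eigenvalues of $\sqrt\beta\,L$ is mutually contiguous with that of $(X_i-\bar X)_{i\le N}$. The total variation distance between these laws has a positive lower limit.*

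### 4.1 Separated variables

For the periodic version, with $N\ge3$, put $\ell=-\sum_{n\le N}\log b_n^2$. Define $t,Y_i,\varepsilon_i$ as before. In this subsection we label the eigenvalues increasingly. The next formula is known up to its constant [11, (1.30)–(1.32)], but we need the constant.

**Lemma 4.2.** *The density of $(\lambda,\ell)$, with $\lambda$ in random order, is $\frac{e^{-\alpha\ell}}{N!\,z^N}\,V\prod_iw(\lambda_i)$, where*
$$V=2^{N-1}\Delta(\lambda)\int\Delta(\mu)\prod_{j=1}^{N-1}\frac{d\mu_j}{\sqrt{F(\mu_j)\,(F(\mu_j)+4e^{-\ell/2})}}.$$
*The integral runs over those $\mu_j\in(\lambda_j,\lambda_{j+1})$ for which the radicand is positive.*

*Proof.* The law of the matrix is $z^{-N}e^{-\alpha\ell}\prod w(\lambda_i)\prod da_n\,db_n^2/b_n^2$. Delete the last row and column. Let $\mu_j,v_j,S$ be the eigenvalues, unit eigenvectors and characteristic polynomial of the remaining matrix. Put $u_j=b_N^2v_j(1)^2$ and $\eta_j=e^{-\ell/2}/S'(\mu_j)$. By Lemma 2.3,
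$$\prod_nda_n\frac{db_n^2}{b_n^2}=d\ell\,da_N\,d\mu\prod_j\frac{du_j}{u_j}.$$
The Schur complement formula gives
$$\frac{F(x)}{S(x)}=x-a_N-\sum_j\frac{\zeta_j}{x-\mu_j},\qquad\zeta_j=u_j+\frac{\eta_j^2}{u_j}+2\eta_j=-\frac{F(\mu_j)}{S'(\mu_j)}.$$

The map $u_j\mapsto\zeta_j$ is two-to-one onto $\{\zeta_j>\max(0,4\eta_j)\}$. It sends $du_j/u_j$ to $2\,d\zeta_j/\sqrt{\zeta_j(\zeta_j-4\eta_j)}$. At fixed $\mu$, the points $(a_N,\zeta)\in\mathbb R\times(0,\infty)^{N-1}$ correspond bijectively to the interlacing $\lambda$. By Cauchy's determinant, $da_N\,d\zeta=\Delta(\lambda)\,d\lambda/\Delta(\mu)$. Since $\prod_j|S'(\mu_j)|=\Delta(\mu)^2$, the formula follows. ∎

These changes of variables are valid at each fixed $\ell$. Let $\Lambda_N^{\rm per}$ be the resulting density of $(\lambda,t)$ with respect to $\widehat Q_N$.

**Lemma 4.3.** *For each fixed $t$, under $Q_N$, we have $\Lambda_N^{\rm per}=Je^{\Theta_N+o_P(1)}$.*

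*Proof.* Put $\Omega=(1+4e^{-\ell/2}/F)^{-1/2}$ where the bracket is positive, and $\Omega=0$ elsewhere. By Cauchy's determinant, $\Delta(\lambda)\Delta(\mu)/\prod_j|F(\mu_j)|$ is the absolute determinant of the matrix with rows $(1/(\mu_j-\lambda_i))_i$ and a last row of ones. The sign is constant on the interlacing region. So $V$ is the absolute determinant with a last row of ones and the other entries
$$V_{ji}=2\int_{\lambda_j}^{\lambda_{j+1}}\frac{\Omega(x)\,dx}{x-\lambda_i}.$$

*Step 1: the entries.* The density $\nu$ is bounded and has Gaussian tails. Together with (3.3), this shows that, with probability tending to one,
$$N^{-3}\le|\lambda_i-\lambda_j|\le N\quad(i\ne j),\qquad cN\le Y_i\le N^2.$$
We work on this event, and call a quantity *negligible* if it is uniformly $O(e^{-c'N})$ for some $c'>0$. By partial fractions,
$$\frac{4e^{-\ell/2}}{F(x)}=\sum_i\frac{\pm\delta_i}{x-\lambda_i},\qquad\delta_i=4e^{-Y_i/2}.$$

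Consider a gap of length $d$ with endpoint $\lambda_j$. On the half adjacent to $\lambda_j$, put $s=|x-\lambda_j|$. There $1+4e^{-\ell/2}/F=1+e(s)\pm\delta_j/s$, with $e$ and $e'$ negligible. The substitution $u=s(1+e(s))$ gives, up to negligible errors,
$$\int_0^{d/2}\Omega\,\frac{ds}s=\int_0^{d/2}\frac{\mathbf 1_{u\pm\delta_j>0}\,du}{\sqrt{u(u\pm\delta_j)}}=\log\frac{2d}{\delta_j}=\frac{Y_j}2+\log\frac d2.$$
Splitting at $s=\sqrt{\delta_j}$ then shows that $\int_0^{d/2}|\Omega-1|\,ds$ is negligible. So on this half we may replace $\Omega$ by $1$ in every integral with $i\ne j$.

Adding the two halves, we obtain $V_{ji}=G_{ji}-G_{j+1,i}$ up to a negligible error, where
$$G_{ii}=Y_i,\qquad G_{ji}=-K(\lambda_j,\lambda_i)\quad(j\ne i).$$
Subtracting consecutive rows shows that
$$V=\left|\det\begin{pmatrix}G+E&\mathbf 1\\ \mathbf 1^{\intercal}&0\end{pmatrix}\right|$$
for some matrix $E$ with negligible entries.

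*Step 2: the determinant.* Add $K\nu(\lambda_i)$ times the last row to row $i$, and divide row $i$ by $Ng(\lambda_i)(1+\varepsilon_i)$. Then multiply the last column by $-\sqrt N$ and the last row by $-1/\sqrt N$. By (3.3),
$$V=|\det(1-\mathcal X_N)|\prod_iNg(\lambda_i)(1+\varepsilon_i),$$
where, up to negligible entries,
$$\mathcal X_N=\begin{pmatrix}\dfrac{\kappa(\lambda_i,\lambda_j)\mathbf 1_{i\ne j}}{N(1+\varepsilon_i)}&\dfrac1{\sqrt N\,g(\lambda_i)(1+\varepsilon_i)}\\[3mm]N^{-1/2}&1\end{pmatrix}.$$
In particular $\mathrm{Tr}\,\mathcal X_N\to1$.

Define $\mathcal X(u,s)=(\kappa u+s/g,\ \nu(u)+s)$ on $L^2(\nu)\oplus\mathbb R$. We claim that $\det_2(1-\mathcal X_N)\to\det_2(1-\mathcal X)$ in probability. The Hilbert–Schmidt norm of $\mathcal X_N$ is tight, and removing the factors $1+\varepsilon_i$ costs $o_P(1)$ in this norm. Replacing $\kappa$ by a bounded finite-rank $\kappa'$ costs at most $\|\kappa-\kappa'\|$ in root mean square. Restoring the diagonal of $\kappa'$ costs $O(N^{-1/2})$. The determinant is then a fixed continuous function of finitely many empirical averages, so the law of large numbers proves the claim.

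We have $(1-\mathcal X)(u,s)=(u-\kappa u-s/g,\,-\nu(u))$. If $\kappa$ has finite rank and $\kappa1=0$, separating the constant part of $u$ gives $|\det(1-\mathcal X)|=|\det\mathcal A|$. Also $\mathrm{Tr}\,\mathcal B=\mathrm{Tr}\,\mathcal X+\alpha$. By continuity, $|\det_2(1-\mathcal X)|=e^{-\alpha}|\det_2\mathcal A|$ for our $\kappa$ as well. Hence $|\det(1-\mathcal X_N)|\to J$.

Finally, the computation of Corollary 3.2 gives
$$\Lambda_N^{\rm per}=M_N\,|\det(1-\mathcal X_N)|\prod_i(1+\varepsilon_i)e^{-\varepsilon_i}=Je^{\Theta_N+o_P(1)}.\qquad∎$$

### 4.2 The spectrum in the Gibbs ensemble

*Proof of Theorem 4.1.* (i) By Lemmas 3.4 and 4.3, $\Lambda_N-\Lambda_N^{\rm per}\to0$ in $\widehat Q_N$-probability. Since $\Lambda_N$ is uniformly integrable,
$$d_{TV}(P_N,P_N^{\rm per})\le\mathbb E_{\widehat Q_N}(\Lambda_N-\Lambda_N^{\rm per})_+\to0 .$$

(ii) First drop the constraint $\sum p_n=0$. Then $\sqrt\beta\,L$ is the periodic α-ensemble conditioned on $\ell=-N\log\beta$. As $\ell_0=-\psi(\alpha)$, this condition reads $t=0$. The eigenvalues therefore have density $\Lambda_N^{\rm per}(\cdot,0)/c_N$ with respect to $Q_N$, where $c_N$ is $\sqrt{2\pi}$ times the density of $t$ at $0$. The local central limit theorem gives $c_N\to\psi'(\alpha)^{-1/2}$.

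Under the law tilted by $\Lambda$, the pair $(t,\xi)$ is Gaussian. The central limit theorem for $\ell$ shows that $t$ has variance $\psi'(\alpha)$. For $f\in L^2(\nu)$, this Gaussian law determines $\mathbb E_\xi[\Lambda(t,\xi)e^{\xi(f)}]$ for almost every $t$.

Now $\Theta$ is quadratic in $t$ with a deterministic leading coefficient. So this expectation is $e^{\mathrm{const}\cdot t^2}$ times a convex function of $t$, finite almost everywhere. It is therefore continuous, and we may evaluate it at $t=0$. We conclude that $\mathbb E_\xi\Lambda(0,\xi)=\psi'(\alpha)^{-1/2}$, and that tilting by $\Lambda(0,\cdot)$ produces the Gaussian conditional law given $t=0$.

Lemmas 4.3 and 2.5(a) now give mutual contiguity with $Q_N$. Imposing $\sum p_n=0$ amounts to subtracting from the Gaussian diagonal entries their average. On eigenvalues this is the map $\lambda_i\mapsto\lambda_i-\bar\lambda$, and contiguity passes to image measures.

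For the lower bound, consider
$$N^{-1/2}\Big(\sum_i(\lambda_i-\bar\lambda)^2-N(1+2\alpha)\Big)=\xi_N(x^2)+o_P(1).$$
Under the Gibbs ensemble its limit is Gaussian, with variance at most $\sigma_{x^2}^2=\mathrm{Var}(a_1^2+2b_1^2)=2+4\alpha$. For the i.i.d. sample the limit is Gaussian with variance
$$\nu(x^4)-\nu(x^2)^2=(3+10\alpha+6\alpha^2)-(1+2\alpha)^2=2+6\alpha+2\alpha^2 .$$
The two limits differ, so the distance has a positive lower limit. ∎

## Appendix A. The limiting densities

We prove Lemma 2.2. The first step is a known argument for high temperature β-ensembles, cf. [20].

**The equation for $\rho$.** Let $\beta=2\alpha/N$. The one-point density of the $N$-point β-ensemble is
$$\frac{Z_{N-1}}{Z_N}\,w(x)\ \mathbb E\prod_{i<N}|x-\lambda_i|^\beta,$$
where the expectation refers to $N-1$ points and the same $\beta$. The Selberg integral and its limiting forms [9, Chapter 4] give $Z_N/Z_{N-1}\to\alpha z(\alpha)$.

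By the inequality of arithmetic and geometric means, the product is at most the average of $(1+|x-\lambda_i|)^{2\alpha}$. By Theorem 2.1 it is therefore bounded in $L^2$ for fixed $x$, and the one-point density is at most $Cw(x)(1+|x|)^{2\alpha}$. The same bound holds for $N-1$ points and makes $\log|x-\cdot|$ uniformly integrable. Hence $\beta\sum_i\log|x-\lambda_i|\to K\rho(x)$ in probability. Dominated convergence yields $\rho=we^{K\rho}/z$.

**The equation for $\nu$.** Indicate the parameter by a subscript $s$, ranging over a compact subset of $(0,\infty)$. By Theorem 2.1, $K\rho_s(x)=\int_0^sK\nu_u(x)\,du$. So $s\mapsto\rho_s(x)=w(x)e^{K\rho_s(x)}/z(s)$ is absolutely continuous, with derivative
$$g_s(x)\rho_s(x)\le Cw(x)(1+|x|)^{2s+1}.$$

The measure $\nu_s$ is weakly continuous in $s$, because the last estimate in the proof of Lemma 2.6 is locally uniform in $s$. Taking difference quotients in $\rho_s=\int_0^s\nu_u\,du$ shows that every $\nu_s$ has a density satisfying the same upper bound.

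Since $\mathsf a,\mathsf b>-1$, this bound lies in some $L^p$ with $p>1$. It follows that $g_s(x)$ is jointly continuous, and then $\nu_s=g_s\rho_s$ for every $s$. The inequality
$$|K(x,y)-\log(1+x^2)|\le\log(2+2y^2)+\log\big(1+(x-y)^{-2}\big)$$
now gives (2.2) and the stated bounds on $K\nu$ and $K\rho$.

**Positivity of $g$.** It remains to show that $g(x_0)>0$ for each real $x_0$. Extend $g$ to $\mathbb C$ by its defining formula; it is continuous and subharmonic. On $I$ we have $g=\nu/\rho\ge0$. Moving away from $\bar I$ increases every distance $|x-y|$ with $y\in I$, so $g>0$ off $\bar I$.

Let $u$ be the harmonic function in the disc of radius $r$ about $x_0$ with boundary values $g$. Then $u\ge g\ge0$ and $u(x_0)>0$. Write $d=|y-x_0|$. Jensen's formula and Harnack's inequality give
$$u(x_0)-g(x_0)=2\int_{d<r}\log\frac rd\;g(y)\,\rho(dy)\le2u(x_0)\int_{d<r}\frac{r+d}{r-d}\log\frac rd\;\rho(dy).$$
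The last integrand is at most $2+2\log(r/d)$, and $\rho\in L^p$. So the integral tends to $0$ with $r$. For small $r$ we get $g(x_0)\ge u(x_0)/2>0$. ∎
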